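# LIMITS OF THE STABILITY CONCEPT FOR ZERO-ONE KNAPSACK PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oguz and Magazine observed that branch and bound solves a knapsack problem with stability number $K$ in $O(Kn^K)$ nodes. We show that stronger relaxations of moderate size can at best roughly halve the exponent. For every $\varepsilon>0$ there is a $\delta>0$ such that, for $1/\delta\le K\le n^\delta$, branching on single variables needs $n^{(1/2-\varepsilon)K}$ nodes in the worst case. This holds for every linear or semidefinite relaxation of size at most $n^{\delta K}$ that is built without the profits. In the other direction, a linear relaxation of size $n^K$ times a polynomial in the input length makes branching unnecessary. We also find the exact worst-case ratio of exchange methods, which disproves the guarantee that Oguz and Magazine state for theirs.

Keywords: Knapsack problems, stability number, branch and bound, extended formulations.

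## RÉSUMÉ

Pour un problème de sac à dos d'indice de stabilité $K$, avec $1/\delta\le K\le n^\delta$, la séparation sur les variables exige $n^{(1/2-\varepsilon)K}$ nœuds dans le pire des cas. Ceci vaut pour toute relaxation linéaire ou semi-définie de taille au plus $n^{\delta K}$, indépendante des profits. Nous déterminons aussi la garantie exacte des méthodes d'échange.

Mots clés : sac à dos ; stabilité ; séparation et évaluation.

## 1. INTRODUCTION

Reduced costs limit the number of variables in which a better knapsack solution can differ from the greedy one. Oguz and Magazine [13] measure this by the stability number $K$. They use it to analyze approximation algorithms and to bound the branch and bound tree by $O(Kn^K)$. We ask how far the tree can be reduced if both the relaxation and the branching rule are chosen as well as possible.

Lower bounds on knapsack trees begin with Jeroslow [12] and Chvátal [5]. Hunsaker and Tovey [11] allow lifted cover inequalities, and Dash [6] allows several classes of cuts for general zero-one programs. These results concern specified relaxations or cuts.

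A second line of work, due to Yannakakis [16], allows every relaxation of a given size but no branching. Pokutta and Van Vyve [15] applied it to knapsack polytopes. Pelleriti and Pokutta [14] recently obtained the bound $2^{\Omega(n)}$ for both linear and semidefinite formulations. Gajarský, Hliněný and Tiwary [7] give a parameterized bound for independent sets, and Cevallos, Weltge and Zenklusen [4] bound the number of integer variables in a formulation. These results do not bound a tree that is chosen after the objective is known.

Our main result, Theorem 1, allows both freedoms at once. The relaxations are arbitrary linear or semidefinite programs of size $n^{\delta K}$. The branching variable and the relaxation at each node are selected with full knowledge of the profits, the latter from a large library fixed beforehand. For $1/\delta\le K\le n^\delta$ the tree still needs $n^{(1/2-\varepsilon)K}$ nodes. We know of no earlier knapsack lower bound in this model. The proof uses the rank theorem of [14], and the new work is a construction in which no small tree can escape it.

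Sections 3.1 and 3.2 contain two complementary results. One is the exact ratio of exchange methods. The other is a relaxation showing that some size restriction of the form $n^{O(K)}$ is necessary in Theorem 1.

## 2. DEFINITIONS FOR THE ZERO-ONE KNAPSACK PROBLEM

We consider

$$\text{(KP)}\qquad z^*=\max\{cx:\ ax\le b,\ x\in\{0,1\}^n\},$$

where $c_j>0$ and $0<a_j\le b<\sum_i a_i$. The greedy algorithm packs items in order of decreasing $c_j/a_j$ and stops at the first item $r$ that does not fit. Let $S$ be the packed set and $z^l$ its profit. Put

$$\lambda=c_r/a_r,\qquad \bar c_j=c_j-\lambda a_j,\qquad G=\lambda\Big(b-\sum_{j\in S}a_j\Big),\qquad z^u=z^l+G .$$

An index $j\ne r$ at which $x$ differs from the greedy solution is a *reversal* of $x$. If $F(x)$ is the set of reversals, then

$$cx=z^u-\lambda(b-ax)-\sum_{j\in F(x)}|\bar c_j|. \tag{1}$$

**Definition**

(i) The *stability number* [13] is the least $K$ such that any $K$ of the numbers $|\bar c_j|$, $j\neq r$, sum to at least $G$. By (1), a feasible solution better than the greedy one has at most $K-1$ reversals.

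(ii) A *relaxation of size $\sigma$* is a set $Q\subseteq\mathbb R^n$ that is the projection of a system of linear equations and one linear matrix inequality of order $\sigma$. A linear program with $\sigma$ inequalities is a special case. A *library* is a finite collection of relaxations.

(iii) A *node* fixes some variables to 0 or 1. It is *fathomed* if no feasible solution agrees with it. It is also fathomed if some $Q$ in the library contains all feasible solutions that agree with it, and $cx\le z^*$ for all $x\in Q$ that agree with it.

(iv) A *branch and bound tree* branches on one unfixed variable at each internal node, and all its leaves are fathomed.

Thus $z^*$ is supplied free of charge, and every branching rule and search order is allowed. This includes the rules proposed in [13].

We need two known results. The *psd rank* of a nonnegative matrix $M$ is the least order of positive semidefinite matrices $A_w,B_y$ with $M_{wy}=\operatorname{tr}(A_wB_y)$. By taking block diagonal sums, it is subadditive when the rows are divided into groups.

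**Fact 1** ([16], [8], [2]; see [14, Theorem 2.4]):

Let $Q$ have size $\sigma$. Take finitely many affine functions that are nonnegative on $Q$, and finitely many points of $Q$. The matrix of their values has psd rank at most $\sigma+1$.

A set of strings is *$h$-wise uniform* if a uniformly chosen member is uniformly distributed on any $h$ or fewer coordinates. The operator $T_{\rho^2}$ averages a function over independent sign changes of its arguments, each made with probability $(1-\rho^2)/2$.

**Fact 2** ([14, Main Theorem 1]):

There are absolute constants $C_1,C_2>0$ with the following property. Let $W,Y\subseteq\{-1,1\}^m$ be $2d$-wise uniform, with $d\ge1$. Let $M_{wy}=f_y(w)\in[0,1]$ for $w\in W$ and $y\in Y$, where each $f_y$ is a polynomial of degree at most $d$. Suppose that the mean of $(T_{\rho^2}f_y)(y)$ over $y\in Y$ is at most $-\eta$, where $\eta>0$ and $0<\rho<1$. Then

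$$C_2\,(\operatorname{rank}_{\rm psd}M)^2\ \ge\ \eta\exp\big(C_1d(1-\rho)^{3/2}\big).$$

## 3. LIMITS ON THE IMPLICATIONS OF STABILITY

### 3.1 Limit for Polynomial Approximation Algorithms

An *$L$-exchange method* returns the best of a set of feasible candidates with two properties:

(a) every feasible solution with at most $L$ reversals is a candidate;

(b) no candidate drops more than $L$ items of $S$.

The algorithm of [13, Section 3.1] satisfies (b). It also satisfies (a) once any missing candidates are added. The greedy algorithm is a 0-exchange method.

**Proposition 1:**

Let $s\ge K\ge L+2$. Over instances with $|S|=s$ and stability number $K$, the infimum of the ratio between the value returned by an $L$-exchange method and $z^*$ is

$$\frac{s-L-1}{s+K-2L-2}. \tag{2}$$

No method satisfying (b) has a better guarantee.

**Proof:**

Suppose the method misses the optimum. Let $F$ be the set of reversals of an optimal solution, and put $f=|F|$. Then $L+1\le f\le K-1$. By (1),
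$$z^*-z^l\le G-\sum_{j\in F}|\bar c_j|.$$
Hence any $K-f$ items of $S\setminus F$ have reduced costs summing to at least $z^*-z^l$. There are at least $s-f\ge K-f$ such items, so averaging gives

$$z^l\ \ge\sum_{j\in S\setminus F}\bar c_j\ \ge\ \frac{s-f}{K-f}(z^*-z^l)\ \ge\ \frac{s-L-1}{K-L-1}(z^*-z^l).$$

Thus $z^l/z^*$ is at least (2).

For the converse put $g=K-L-1$ and let $\eta>0$ be small. The set $S$ consists of $L+1$ items of weight $\eta$ and profit $2\eta$, and $s-L-1$ items of weight $\eta^2$ and profit $1+\eta^2$. The only other item is $r$, with $a_r=c_r=g+(L+1)\eta$. Let $b=g+\sum_{j\in S}a_j$.

Here $\lambda=1$ and $G=g$. The $K$ smallest reduced costs sum to more than $g$ and the $K-1$ smallest to less, so the stability number is $K$. Dropping $L$ items frees at most $L\eta$, which does not make room for $r$. The method therefore returns at most $s-L-1+O(\eta)$. Exchanging the first $L+1$ items for $r$ gives at least $s-L-1+g$. Let $\eta\to0$. •

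The guarantee stated in [13] is $1-1/\big((L+1)(\lfloor s/K\rfloor+1)\big)$, and Proposition 1 shows that it is false. For their example $s=25$, $K=4$, $L=1$, the ratio is $0.92$ rather than $0.928$. For $s=K$ it stays at $1/2$ for every $L\le K-2$, although the stated guarantee approaches 1.

### 3.2 A Relaxation from Dynamic Programming

We next show that a large enough relaxation removes the need for branching. It is built without knowing the greedy solution, which may take exponentially many values as $c$ varies. The first step splits an inequality into equations, as in Hansen and Podolskii [9].

**Proposition 2:**

Let $a$ and $b$ be integral with $\sum_j a_j<2^B$, and put $V=\sum_{i\le K}\binom ni$. There is a linear relaxation of size $V(nB)^{O(1)}$, depending only on $a$, $b$ and $K$, that contains all feasible solutions. Its value is $z^*$ for every profit vector with stability number at most $K$.

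**Proof:**

For $t=0,\dots,B$ write $a=2^t\alpha^t+\tau^t$, where $\alpha^t$ is integral and $0\le\tau^t_j<2^t$. Call $(t,\beta)$ *admissible* if $\beta$ is a nonnegative integer and

$$b-3n2^t<2^t\beta\le b-\sum_j\tau^t_j . \tag{3}$$

There are at most $3n(B+1)$ admissible pairs. For each of them, every zero-one solution of $\alpha^tx=\beta$ is feasible.

Conversely, every feasible $x$ solves one of these equations. If $b-ax<2n$, take $t=0$. Otherwise take $t$ with $n2^t\le b-ax<2n2^t$. In both cases $\beta=\alpha^tx$ satisfies (3).

Fix an admissible pair. For a prime $p$ let

$$P_p=\operatorname{conv}\{x\in\{0,1\}^n:\ \alpha^tx\equiv\beta\pmod p\}.$$

The dynamic program over residues modulo $p$ describes $P_p$ by a network flow with at most $2np$ arcs.

Call $p$ *good* for $x^0\in\{0,1\}^n$ if $\alpha^tx-\beta$ is not a nonzero multiple of $p$ for any zero-one $x$ within Hamming distance $K$ of $x^0$. Each of these $V$ integers, if nonzero, has fewer than $B$ prime factors. So at least half of the first $2VB$ primes are good for $x^0$. By a random choice, some list of $n+1$ of these primes contains a good one for every $x^0$. The primes are $O(VB\log(2VB))$.

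Let $Q_{t,\beta}$ be the intersection of the listed polytopes $P_p$ with the hyperplane $\alpha^tx=\beta$. Let $Q$ be the convex hull of all the $Q_{t,\beta}$. By the formula of Balas [1], $Q$ has the stated size.

Now let $c$ have stability number at most $K$. Fix an admissible pair and a listed prime $p$ that is good for the greedy solution. Consider the affine function $\varphi(x)=cx+\lambda2^t(\beta-\alpha^tx)$. At zero-one points, (1) and (3) give

$$\varphi(x)=z^u-\lambda(b-2^t\beta-\tau^tx)-\sum_{j\in F(x)}|\bar c_j|\ \le\ z^u-\sum_{j\in F(x)}|\bar c_j|.$$

Let $x$ be a vertex of $P_p$. If $x$ has at least $K$ reversals, then $\varphi(x)\le z^l$. Otherwise $\alpha^tx=\beta$ because $p$ is good, so $x$ is feasible and $\varphi(x)=cx\le z^*$. Hence $\varphi\le z^*$ on $P_p$, and $cx=\varphi(x)\le z^*$ on $Q_{t,\beta}$. •

### 3.3 Limit for Branch and Bound Algorithms

**Theorem 1:**

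For all $\varepsilon>0$ and $C\ge1$ there is a $\delta>0$ such that the following holds for all large $n$ and all integers $K$ with $1/\delta\le K\le n^\delta$.

There are integer weights $a_1,\dots,a_n$ and a capacity $b$ with this property. For every library of at most $n^{CK}$ relaxations, each of size at most $n^{\delta K}$, there is an integer profit vector with stability number at most $K$ for which every branch and bound tree has at least

$$n^{(1/2-\varepsilon)K}$$

nodes.

The library is large enough to hold a separate relaxation for every set of fewer than $K$ reversals.

The construction must withstand three things that a tree can do.

- It can delete items by fixing them to 0. We answer this with copies of each item, as in [12].
- It can force unhelpful items into the knapsack. We arrange that almost $K/2$ forced items can always be completed in many ways.
- It can pass information about the profits to the relaxation, through its fixings and its choice from the library. We use several independent groups of profits, so that this information cannot serve all of them.

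We assume $\varepsilon<1/4$ and prove the bound with $2\varepsilon$ in place of $\varepsilon$. Put $k=K-2$ and $k_0=\lfloor(1/2-\varepsilon)k\rfloor$. We work with words of $N=k\ell$ bits, divided into $k$ *blocks* of $\ell$ bits. The first proposition is a first moment calculation of a standard kind; compare Calkin [3].

**Proposition 3:**

There are $\kappa>0$ and an integer $\Delta$, depending only on $\varepsilon$, with the following property. For all large even $\ell$ and all $k$, there is a nonnegative integer $N\times N/2$ matrix $A$ with row sums $\Delta$. The rows of any $k_0$ blocks of $A$, together with any $\lfloor\kappa N\rfloor$ further rows, are linearly independent modulo 2.

**Proof:**

Put $m=N/2$. Choose $\kappa<1/4$ so that there are at most $2^{\varepsilon m/4}$ sets of at most $\kappa N$ rows. Choose an even $\Delta$ with $8e\Delta2^{-\Delta}\le1/4$ and $1+e^{-4\kappa\Delta}\le2^{\varepsilon/4}$.

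Let each row be the sum of $\Delta$ independent random unit vectors. Let $\pi_s$ be the probability that $s$ given rows sum to zero modulo 2. Their $s\Delta$ unit vectors must then form equal pairs, so $\pi_s\le(s\Delta/m)^{s\Delta/2}$. Fourier inversion also gives

$$\pi_s=2^{-m}\sum_{i=0}^m\binom mi\Big(1-\frac{2i}m\Big)^{s\Delta}\le2\Big(\frac{1+e^{-2s\Delta/m}}2\Big)^m .$$

We bound the expected number of relevant zero sums in three ranges.

For $1\le s\le m/(4\Delta)$, the first estimate gives $\binom Ns\pi_s\le(8e\Delta2^{-\Delta})^s$. These terms sum to at most $1/3$.

For $m/(4\Delta)<s\le\kappa N$, the second estimate gives $\pi_s\le2^{1-m/4}$. These sets contribute at most $2^{1-(1-\varepsilon)m/4}$.

For $s>\kappa N$ we have $\pi_s\le2^{1-(1-\varepsilon/4)m}$. At most $2^{k+(1-2\varepsilon)m+\varepsilon m/4}$ sets lie within $k_0$ blocks and $\kappa N$ further rows. They contribute at most $2^{k+1-3\varepsilon m/2}$.

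Since $m=k\ell/2$, the total is below 1 for large $\ell$. •

Let $\mathcal C\subseteq\{0,1\}^N$ be the column space of $A$ modulo 2, so that $|\mathcal C|\le2^{N/2}$. Put $\hat A=[A,\,-2I]$. A zero-one word $y$ belongs to $\mathcal C$ exactly when $y=\hat Ah$ for some integer vector $h$. In that case $h$ can be taken in $\{0,\dots,\Delta\}^{3N/2}$.

Divide the coordinates of $h$ into $k-2k_0\ge2\varepsilon k$ *parts*, each of size at most $\ell/\varepsilon$. Let $H$ be the set of integer vectors with entries in $[-\Delta,\Delta]$ that are supported in a single part. Then $2^\ell|H|\le kD^\ell$, where $D=2(2\Delta+1)^{1/\varepsilon}$.

*The constants.* Put $\gamma=\varepsilon/(4\ln D)$. For a positive integer $t$ put

$$\xi=\frac{C_1\kappa}{24}\Big(\frac{\varepsilon}{3t}\Big)^{3/2},\qquad R=\Big\lceil\frac{2C+3}{\xi\gamma}\Big\rceil .$$

Since $R=O(t^{3/2})$, we can fix $t$ with $2R\le2^{\varepsilon t/6}$. Set $\delta=\min(\varepsilon/8,\ \xi\gamma/2)$ and $\mu=\lceil n^{1-\varepsilon}\rceil$. Let $\ell$ be the largest multiple of $2t$ with $D^\ell\le n^{\varepsilon/2}$. For large $n$ we have

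$$N\ge\gamma k\ln n,\qquad n^{\delta K}\le e^{\xi N}. \tag{4}$$

Divide each block into *segments* of $t$ bits. Let $U=N/t$ be the total number of segments, and put $\Theta=(1/2+\varepsilon/3)U$. For two strings on the same blocks, $\operatorname{agr}$ denotes the number of segments on which they coincide.

*The weights.* There is a *block item* $j=(i,u,h,g,\nu)$ for every block $i\le k$, string $u\in\{0,1\}^\ell$, vector $h\in H$, *group* $g\le R$ and *copy* $\nu\le\mu$. The number of block items is at most $k^2D^\ell R\mu=o(n)$. We add an item $0$, an item $r$, and $n'$ padding items to make $n$ items in all.

Let $u^{(i)}$ be the word equal to $u$ on block $i$ and zero elsewhere, and let $\mathbf e_i$ be the $i$th unit vector. In $\mathbb Z^N\times\mathbb Z\times\mathbb Z^k$ define

$$v_j=(u^{(i)}-\hat Ah,\ 0,\ \mathbf e_i),\qquad v_r=(0,1,0),\qquad v_*=(0,0,\mathbf 1).$$

All entries have absolute value at most $(\Delta+1)^2$. Put $Z=4K(\Delta+1)^2$ and $\omega(v)=\sum_{q\ge1}v(q)Z^q$. A sum of at most $k+1$ of the vectors $v_j,v_r$ has the same $\omega$-value as $v_*$ only if it equals $v_*$.

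Put $G=KU$, and set

$$a_j=G\omega(v_j),\quad a_r=G\omega(v_r),\quad a_0=G(\omega(v_*)-1),\quad b=G(\omega(v_*)+n').$$

Padding items have weight $G$. All other weights lie strictly between $G$ and $b$.

*The profits.* Take words $w^1,\dots,w^R\in\{0,1\}^N$, and write $w^g_i$ for block $i$ of $w^g$. Set

$$c_j=a_j-U-\ell/t+\operatorname{agr}(u,w^g_i),\qquad c_0=a_0+U,\qquad c_r=a_r .$$

Padding items have profit $2G$.

The greedy algorithm packs item 0 and the padding items, and stops at $r$ with $G$ units of capacity unused. Hence $\lambda=1$ and $z^u-z^l=G$. Every item other than $r$ has $|\bar c_j|\ge U$. So the stability number is at most $K$ for every choice of the words.

Let $E$ be the affine space in which the padding variables are 1, $x_0=x_r=0$, and $\sum_jx_jv_j=v_*$. Substituting the profits gives

$$cx=z^l+\sum_{j=(i,u,h,g,\nu)}\operatorname{agr}(u,w^g_i)\,x_j\qquad(x\in E). \tag{5}$$

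A zero-one point of $E$ has weight exactly $b$. It selects one item from each block, and the selected strings form a word of $\mathcal C$.

From now on the words $w^g$ are independent and uniformly random.

**Proposition 4:**

With probability at least $1-2^{-\varepsilon N/6}$ we have $z^*\le z^l+\Theta$.

**Proof:**

Let $x$ be feasible with $cx>z^l$. By (1) it keeps all padding items, has at most $k+1$ reversals, and leaves less than $G$ unused. All weights and $b$ are multiples of $G$, so $ax=b$.

The solution cannot keep item 0, since no further item would then fit. So it contains at most $k$ block items and possibly $r$. Their vectors sum to $v_*$, and hence $x\in E$. Let $y\in\mathcal C$ be its word. By (5), $cx-z^l$ is at most the number of segments on which $y$ coincides with at least one $w^g$.

For a fixed $y$ the segments are independent, and each has this property with probability at most $R2^{-t}$. The probability that more than $\Theta$ of them have it is at most

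$$2^U(R2^{-t})^\Theta\le(2R)^{N/t}2^{-(1/2+\varepsilon/3)N}\le2^{-(1/2+\varepsilon/6)N}.$$

Sum over the at most $2^{N/2}$ words of $\mathcal C$. •

A *position* consists of a set $J$ of at most $k_0$ blocks, a *forced* item in each block of $J$, and a copy number $\nu_i$ for each of the other blocks, which we call *free*. There are at most $n^{2k}$ positions.

Fix a position and a group $g$. Call the items $(i,u,h,g,\nu_i)$ with $i\notin J$ *available*. Let $E_g\subseteq E$ be the affine space in which the forced items are 1 and all block items that are neither forced nor available are 0.

Every $y\in\mathcal C$ that agrees on $J$ with the strings of the forced items is the word of a zero-one point $x(y)\in E_g$. To construct it, write $y=\hat Ah^*$ with $h^*\in\{0,\dots,\Delta\}^{3N/2}$. In each free block $i$ select an available item with string $y_i$, and assign the $h$-vectors as follows:

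- in $|J|$ free blocks, use the negatives of the $h$-vectors of the forced items;
- in $k-2k_0$ further free blocks, use the restrictions of $h^*$ to the parts;
- in all remaining free blocks, use 0.

There are enough free blocks because $|J|\le k_0$. The selected $h$-vectors, including the forced ones, sum to $h^*$. Hence $x(y)\in E_g$.

Say that a relaxation $Q$ *certifies* a word $w$, for this position and group, if $Q$ contains all the points $x(y)$ and

$$\sum_{j=(i,u,h,g,\nu_i)\ \rm available}\operatorname{agr}(u,w_i)\,x_j\le\Theta\qquad\text{for all }x\in Q\cap E_g . \tag{6}$$

**Proposition 5:**

Let $n$ be large. For a fixed position and group, a relaxation of size $\sigma\le e^{\xi N}$ certifies at most a fraction $e^{-\xi N}$ of all words.

**Proof:**

Only the free blocks matter in (6), so restrict all words to them. Let $\mathcal C_0$ be the space of restrictions of those words of $\mathcal C$ that vanish on $J$. The words $y$ considered above restrict to a coset $Y$ of $\mathcal C_0$. By Proposition 3, $Y$ is nonempty and every coset of $\mathcal C_0$ is $\lfloor\kappa N\rfloor$-wise uniform.

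Let $W$ be a coset in which a fraction $\phi>0$ of the words is certified. It suffices to show that $\phi\le e^{-\xi N}$. Consider the matrix

$$M_{wy}=\big(\Theta-\operatorname{agr}(w,y)\big)/U\qquad(w\in W,\ y\in Y).$$

The set $Q\cap E_g$ has size $\sigma$. By (6) and Fact 1, the certified rows of $M$ form a nonnegative matrix of psd rank at most $\sigma+1$.

Adding one word of $\mathcal C_0$ to both $w$ and $y$ does not change $M_{wy}$. The same therefore holds for every translate of the set of certified rows. A given row is missed by $\lceil N/\phi\rceil$ random translates with probability at most $e^{-N}$. Since $|W|\le2^N$, some choice of that many translates covers $W$. Thus all entries of $M$ lie in $[0,1]$, and

$$\operatorname{rank}_{\rm psd}M\le2N(\sigma+1)/\phi . \tag{7}$$

Now write bits as signs. Agreement on a segment is then the product of the $t$ factors $(1+w(q)y(q))/2$ over its coordinates $q$. So $M_{wy}=f_y(w)$ for a polynomial $f_y$ of degree $t$.

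Take $\rho=1-\varepsilon/(3t)$. The free blocks are at least a fraction $1/2+\varepsilon$ of all blocks, and $((1+\rho^2)/2)^t\ge\rho^t\ge1-\varepsilon/3$. Hence

$$(T_{\rho^2}f_y)(y)\le\frac12+\frac\varepsilon3-\Big(\frac12+\varepsilon\Big)\Big(1-\frac\varepsilon3\Big)\le-\frac\varepsilon3 .$$

Apply Fact 2 with $d=\lfloor\kappa N/2\rfloor$, which is at least $\max(t,\kappa N/3)$ for large $n$. It gives

$$\operatorname{rank}_{\rm psd}M\ge\sqrt{\varepsilon/(3C_2)}\;e^{4\xi N}.$$

Comparison with (7) yields $\phi\le e^{-\xi N}$ for large $n$. •

**Proof of Theorem 1:**

Fix a position and a relaxation $Q$ in the library. The event that $Q$ certifies $w^g$ for group $g$ depends on $w^g$ alone. These $R$ events are therefore independent. By Proposition 5 and (4), they all occur with probability at most

$$e^{-\xi NR}\le n^{-(2C+3)k}.$$

There are at most $n^{2k}n^{CK}\le n^{(2C+2)k}$ pairs of a position and a relaxation. Together with Proposition 4, this lets us fix the words so that $z^*\le z^l+\Theta$ and no such pair certifies all $R$ of them.

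Take any branch and bound tree for these profits. For each vector $(m_1,\dots,m_k)\in\{1,\dots,\mu\}^k$, walk down from the root by the following rules.

- Set padding variables to 1, and set $x_0$ and $x_r$ to 0.
- At the $m_i$th branching on a variable of block $i$, take the value 1.
- At all other branchings in block $i$, take the value 0.

Stop when $k_0$ block items have been set to 1.

We claim that the walk does not reach a leaf earlier. Consider a node on the walk before it stops, and regard the block items set to 1 as forced. In each free block $i$, fewer than $\mu$ variables have been fixed. So some copy number $\nu_i$ occurs in none of them. This defines a position, and for every $g$, all points of $E_g$ agree with the node. In particular, the node has the feasible solutions $x(y)$.

If a relaxation $Q$ fathomed the node, it would contain all these solutions. It would also satisfy $cx\le z^l+\Theta$ on every $Q\cap E_g$. The forced items contribute nonnegative terms to (5), so (6) would hold for $w^g$ in every group $g$. This contradicts the choice of the words and proves the claim.

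Every walk therefore stops at a node with $k_0$ forced items. The path to this node determines $m_i$ for each of their blocks. So at most $\mu^{k-k_0}$ of the $\mu^k$ walks stop at any one node. Since $K\ge8/\varepsilon$, the number of nodes is at least

$$\mu^{k_0}\ge n^{(1-\varepsilon)((1/2-\varepsilon)K-2)}\ge n^{(1/2-2\varepsilon)K}.\qquad\bullet$$

**Corollary 1:**

Suppose a method builds one linear or semidefinite relaxation of size $n^{O(1)}$ from $a$ and $b$, and then branches on single variables. If $K\to\infty$ and $K=n^{o(1)}$, its worst-case tree on problems with stability number at most $K$ has at least $n^{(1/2-o(1))K}$ nodes.

This covers the range $K\approx\log_2n$ reported in the experiments of [13]. For comparison, the two-list method of Horowitz and Sahni [10] solves KP in $n^{K/2+O(1)}$ operations. One guesses $x_r$ and an index that splits the reversals evenly, and then lists and matches the two halves. Corollary 1 says that these branch and bound methods cannot improve on its leading exponent.

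## 4. GENERALIZATION TO SEVERAL CONSTRAINTS

Consider a fixed number $m$ of constraints $a^ix\le b_i$ with nonnegative integer data, where all row sums and right hand sides are below $2^B$. Take any multipliers $\lambda_i\ge0$ and the value $z^l$ of any feasible solution. Define $K$ from

$$\bar c=c-\sum_i\lambda_ia^i,\qquad z^u=\sum_i\lambda_ib_i+\sum_j\max(\bar c_j,0),$$

counting all $n$ variables.

Proposition 2 carries over. Choose one admissible pair for each row, and combine the $m$ resulting equations in base $2^{B+1}$. Replace the greedy solution by the indicator vector of $\{j:\bar c_j>0\}$, and give $\varphi$ one correction term for each row. The same proof gives size $V(nB)^{m+O(1)}$. Theorem 1 carries over by repeating its single constraint, since counting $r$ raises $K$ by at most one.

Two limitations remain. We have not shown that small relaxations can attain the exponent $K/2$, so the best exponent for their trees lies between $(1/2-o(1))K$ and $K$. Also, Theorem 1 does not cover branching on sums of variables, dominance or symmetry rules, or cuts derived from the objective.
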